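# Generic Foundations for Bayesian Updating with Unordered Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent reports a full-support prediction about a finite state after seeing any subset of $n$ signals, each taking values in the same finite set. Shmaya and Yariv showed that if signals arrive in a fixed order, the agent appears Bayesian exactly when each prediction is an average of those that can follow it. When the order is free, this condition supplies a separate prior for each order. We prove that these priors must coincide, provided there are more states than signal values, $n$ is sufficiently large, and each prior lies outside a fixed algebraic set of measure zero. Under these assumptions the sure-thing principle, applied to one signal at a time, implies Bayes' rule with a single prior. The threshold is exact: with no more states than signal values, and $n$ large, the conclusion fails on every nonempty open set of priors. Examples show that neither of the other two assumptions can be dropped in general.

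**JEL classification:** D01, D80, D83.

**Keywords:** Bayesian Updating, Sure-Thing Principle, Generic Rigidity.

## 1. Introduction

### 1.1 Overview

Shmaya and Yariv (2008) asked when an agent's stated beliefs can be attributed to Bayesian updating under some theory linking states to signals. For signals that arrive in a fixed sequence, their answer is a convex hull condition, which they call soundness. They also showed that soundness can be insufficient once the sequence is discarded. This leaves open the setting in which the agent may be told any subset of a list of attributes. We determine when soundness is generically sufficient there, for long lists.

Consider a physician who entertains three diagnoses and can order any of $n$ yes/no tests. We ask for her probabilities after every possible collection of results. Suppose that for each test not yet performed, her current answer lies between the two answers she would give after it. Then for each order of testing there is a joint distribution of diagnosis and results that explains her answers along that order. But there are $n!$ orders. She is Bayesian only if one distribution serves for all of them.

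With two tests, the distributions need not agree. The four final predictions lie in a triangle, so the initial prediction can be averaged from them in many ways, and the two orders may use different ways. One might expect further tests to create further opportunities for disagreement. We show that the opposite happens. With enough tests, either all the distributions coincide or one of them lies in a fixed exceptional set of measure zero. With only two diagnoses, no such statement holds, however many tests are added.

In general, what matters is whether there are more states than values of a single signal. The number of states is held fixed as $n$ grows, so it is negligible compared with the number of signal profiles. The result is also global: we do not assume that the agent is close to being Bayesian, and we impose no link between the theories for different orders beyond their explaining the same answers.

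The proof counts degrees of freedom. We split the questionnaire into cubes and show that a large cube carries at most one degree of freedom per state, and strictly fewer if it contains an inconsistency. A generic theory uses the whole allowance. Small cubes may carry a surplus, but under a random split this surplus cannot pay for the losses in large cubes.

Two limitations should be stated at the outset. The number of signals required by our proof is very large, and the polynomial defining the exceptional set is shown to exist but is not computed.

### 1.2 Related Literature

Our model is the event-based model of Shmaya and Yariv (2008, Section 8), with events that specify the values of some of the signals. Shmaya and Yariv (2016) study how a subject's conjectures about the experimental design affect what can be tested. On any finite family of events, finding an explaining theory is a linear feasibility problem, so duality gives a Dutch book criterion in the tradition of de Finetti (1937). Our question is when the much simpler convex hull condition does the same work.

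The closest positive result is due to Hamze Bajgiran and Owhadi (2021, Proposition 2), who build on Billot, Gilboa, Samet, and Schmeidler (2005). If predictions are available for *every* nonempty subset of a finite outcome space and are not all collinear, strict soundness implies Bayesian updating. Our domain has only $(|S|+1)^n$ of the $2^{|S|^n}-1$ events, where $S$ is the set of signal values, and it is not closed under unions. Non-collinearity is insufficient on this domain (Example 1).

When conditional probabilities of the outcomes themselves are observed, their compatibility is governed by cycle conditions; see Morton (2013) and Biesel, McSwiggen, Theodosopoulos, and Titelbaum (2025). Lemma 1 is an elementary condition of this type. Our task is to derive it from soundness.

Two tools are borrowed. Working with algebraically independent coordinates is standard in the theory of generic rigidity (Connelly, 2005; Gortler, Healy, and Thurston, 2010). Lemma 5 is an algebraic version of the device of conditioning on a few variables to decorrelate the rest (Montanari, 2008; Raghavendra and Tan, 2012).

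### 1.3 Structure of the Paper

Section 2 presents the model and Section 3 the main result. Sections 4 and 5 carry out the proof. Section 6 examines the assumptions, and Section 7 concludes. Two technical lemmas are proved in the Appendix.

## 2. The Model

Let $K$ be a set of $d\ge2$ *states* and $S$ a set of $m\ge2$ *signal values*. There are $n$ signals. Put $A=S\cup\{*\}$. A *record* is an element $\alpha\in A^n$, where $\alpha_i=*$ means that signal $i$ has not been revealed. An *updating rule* assigns to every record a full-support prediction $\sigma[\alpha]\in\Delta(K)$. Thus predictions depend on what is known, and not on the order in which it was learned.

A *theory* is a full-support distribution $\mu$ on $K\times S^n$. It induces the rule $\sigma_\mu[\alpha]=\mu(\cdot\mid\alpha)$. A rule is *Bayesian* if it equals $\sigma_\mu$ for some theory $\mu$.

A *line in direction $i$* consists of the $m+1$ records that have given values outside coordinate $i$. The record with $\alpha_i=*$ is its *parent*, and the other records $\alpha^s$, $s\in S$, are its *children*.

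**Definition (Soundness).** *A rule is sound if on every line there are weights $\lambda_s>0$, necessarily summing to one, such that*
$$\sigma[\alpha]=\sum_{s\in S}\lambda_s\,\sigma[\alpha^s].\tag{1}$$

A theory $\mu$ *explains $\sigma$ along* an order $\pi$ of the signals if $\sigma=\sigma_\mu$ at every record whose revealed signals form an initial segment of $\pi$. By the construction of Shmaya and Yariv (2008, Theorem 1 and Section 6), these theories are exactly those obtained by choosing weights in (1) and setting
$$\mu(k,x)=\lambda^{(1)}\cdots\lambda^{(n)}\,\sigma[x](k).\tag{2}$$
Here $\lambda^{(1)},\dots,\lambda^{(n)}$ are the weights met when $x\in S^n$ is revealed in the order $\pi$. Hence a rule is sound if and only if it is explained along each order $\pi$ by some theory $\mu_\pi$.

## 3. Main Result

Every Bayesian rule is sound. The following theorem determines when the converse holds generically for large $n$.

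**Theorem 1.**

1. *Suppose $|K|>|S|$. There is $n_0$, depending only on $|S|$, such that for every $n\ge n_0$ there is a polynomial $q$, not identically zero on the set of theories, with the following property. If a rule $\sigma$ is explained along each order $\pi$ by a theory $\mu_\pi$ with $q(\mu_\pi)\ne0$, then all the $\mu_\pi$ coincide and $\sigma$ is Bayesian.*

2. *Suppose $|K|\le|S|$ and $n\ge|S|$. For every nonempty open set $\mathcal R$ of theories, some non-Bayesian rule is explained along each order by a theory in $\mathcal R$.*

The set $\{q\neq0\}$ is open, dense, and of full Lebesgue measure.

Call a theory *generic* if all but one of its probabilities are algebraically independent over $\mathbb Q$. Merging states, taking marginals, and conditioning all preserve genericity. The core of the theorem is the following statement, proved in Sections 4 and 5.

**Proposition 1.** *Let $d=m+1$. There is $n_0(m)$ such that, for $n\ge n_0$, every rule that is explained along each order by a generic theory is Bayesian.*

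**Proof of Theorem 1.** For part 1, suppose first that every $\mu_\pi$ is generic. Merge states until $m+1$ remain. By Proposition 1, the merged rule is Bayesian. On each line the merged predictions at the children are linearly independent, so the weights in (1) are unique. Thus all the $\mu_\pi$ have the same marginal on $S^n$, and by (2) they coincide.

Now let $\mathcal X$ be the set of tuples $(\mu_\pi)_\pi$ that explain a common rule along their respective orders and are not all equal. It is semialgebraic, and hence a finite union of connected real-analytic manifolds (Bochnak, Coste, and Roy, 1998, Proposition 2.9.10). By the previous paragraph, $\mathcal X$ is covered by the countably many sets $\{h(\mu_\pi)=0\}$. Here $\pi$ is an order, and $h$ is a polynomial with rational coefficients that does not vanish on all theories. By Baire's theorem and analyticity, each manifold lies in one such set. Let $q$ be the product of the finitely many polynomials so obtained.

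For part 2, choose a generic $\mu\in\mathcal R$. Since $m\ge d$, its predictions at the children of each line span $\mathbb R^K$. So for every rule close to $\sigma_\mu$, equation (1) has solutions close to the conditional probabilities of $\mu$. By (2), every such rule is explained along each order by a member of $\mathcal R$. The space of rules has dimension
$$(d-1)(m+1)^n\ge2(d-1)m^n>dm^n-1,$$
and the last number is the dimension of the space of theories. Hence almost all of these rules are non-Bayesian. ∎

Multiplying $q$ by suitable minors, we may assume that $q(\mu)\ne0$ makes the predictions of $\mu$ at the children of each line linearly independent. For sound rules near $\sigma_\mu$, the theories (2) are then unique and vary continuously with the rule. This gives a statement that restricts only a benchmark theory.

**Corollary (Small Biases).** *Suppose $|K|>|S|$ and $n\ge n_0$. For almost every theory $\mu$, a rule sufficiently close to $\sigma_\mu$ is Bayesian if and only if it is sound.*

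**The Sure-Thing Principle.** Let the agent rank actions $u:K\to\mathbb R$ by their expectations. By the separation theorem, soundness is equivalent to the following requirement. If she would weakly prefer $u$ to $v$ after every value of an unrevealed signal, she weakly prefers it now, and strictly so if one of those preferences is strict. This requirement never mentions the probability of a signal. Under the assumptions of part 1, it nevertheless yields unique probabilities for the signals, and these obey the product rule in every order.

## 4. Revealed Odds

In this section, the next, and the Appendix, $d=m+1$ and $\sigma$ satisfies the hypothesis of Proposition 1. The letter $C$ denotes constants depending only on $m$.

On each line the weights in (1) are unique, and they are rational functions of the predictions. Give the parent weight $1$. For two records on a line, define the *revealed odds* $o(\alpha,\beta)=\lambda_\beta/\lambda_\alpha$.

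A *subgrid* is obtained by fixing some coordinates at values in $A$ and leaving the others free. Its *dimension* is the number of free coordinates, and its *top* is the record with $*$ in all of them. A *panel* is a two-dimensional subgrid, and its *level* is the number of signals revealed at its top.

A *rectangle* is a set of four records $\{a,a'\}\times\{b,b'\}$ in a panel. It is *balanced* if the product of the odds around it is $1$. A panel is *bad* if it contains an unbalanced rectangle. Finally, a function on a subgrid is *additive* if on every line its value at the parent is the sum of its values at the children.

**Lemma 1.**

*(a) A subgrid contains no bad panel if and only if it carries a positive function $P$ for which $M=P\sigma$ is additive. In that case $o(\alpha,\beta)=P(\beta)/P(\alpha)$. In particular, $\sigma$ is Bayesian if and only if no panel is bad.*

*(b) Every bad panel contains an unbalanced rectangle of the form $\{s,s'\}\times\{t,*\}$ with $s,s',t\in S$.*

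**Proof.** (a) Odds multiply consistently within a line. If all rectangles are balanced, consecutive steps in different directions can be interchanged without changing the product of odds along a path. The product then depends only on the endpoints, which defines $P$, and (1) says that $P\sigma$ is additive. The converse follows from uniqueness of the weights.

(b) Write $\lambda_1(s),\lambda_2(t)$ for the weights on the two lines through the top, and $\lambda_2(t|s),\lambda_1(s|t)$ for the others. Put $P(s,t)=\lambda_1(s)\lambda_2(t|s)$ and extend $P$ additively. If all rectangles of the stated form are balanced, then $\lambda_1(s|t)=P(s,t)/P(*,t)$. Hence
$$\sigma[*,*]=\sum_{s,t}P(s,t)\sigma[s,t]=\sum_tP(*,t)\sigma[*,t].$$
So $P\sigma$ is additive and the panel is not bad. ∎

The next lemma says that inconsistencies cannot be confined to the top of a large subgrid. Put $N=3d+1$.

**Lemma 2 (Descent).** *If a subgrid of dimension $N$ contains a bad panel, it contains one that does not pass through its top.*

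## 5. Counting Degrees of Freedom

A *split* consists of a distinguished signal $j$, a pair $T_j=\{t,*\}$ with $t\in S$, and a pair $T_i\subseteq S$ for each $i\ne j$. A *cell* is a product $Q=\prod_iQ_i$, where each $Q_i$ is either $T_i$ or a singleton in $A\setminus T_i$. The $m^n$ cells partition $A^n$.

Each cell is a binary cube, whose *dimension* is the number of coordinates with $Q_i=T_i$. Its *hull* $\bar Q$ is the subgrid obtained by freeing those coordinates. The set $\bar Q\setminus Q$ is a union of cells of lower dimension.

We measure degrees of freedom by *derivations*, that is, additive maps $D:\mathbb R\to\mathbb R$ with $D(xy)=xDy+yDx$, applied coordinatewise. For a finite tuple $\xi$ of reals, the vectors $D\xi$ form a real vector space. Its dimension is the transcendence degree of $\mathbb Q(\xi)$ over $\mathbb Q$. Define
$$\mathcal U(Q)=\{D\sigma|_Q:\ D\sigma=0\text{ on }\bar Q\setminus Q\}.$$
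This is the space of first-order changes in the answers on $Q$ when the rest of its hull is held fixed.

**Lemma 3 (Large Cells).** *There is $r_0=r_0(m)\ge3$ such that every cell $Q$ of dimension at least $r_0$ has $\dim\mathcal U(Q)\le d$. Equality holds only if all rectangles in $Q$ are balanced.*

Call a cell *small* if its dimension is less than $r_0$, and *large* otherwise. For a given split, let $L$ be the number of cells that contain an unbalanced rectangle. Let $Z$ be the number of small cells whose hull contains a bad panel.

**Lemma 4.** *For every split, $L\le CZ$.*

**Proof.** By (2), the generic theory $\mu_\pi$ is a rational function of $\sigma$. Hence the space of all $D\sigma$ has dimension at least $dm^n-1$. We bound this dimension from above by requiring successive groups of quantities to have derivative zero, and adding up the dimensions lost.

Let $X=\prod_i(A\setminus T_i)$, the union of the $(m-1)^n$ cells of dimension zero. The first group consists of the odds between records of $X$. The numbers $Do/o$ sum to zero around every triangle in a line and around every balanced rectangle. If they did so around all rectangles in $X$, they would be the differences of a function on $X$. A panel that meets $X$ is the hull of a two-dimensional cell, so $X$ contains at most $m^4Z$ unbalanced rectangles. The first group therefore costs at most $|X|-1+m^4Z$.

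Next take the predictions on the cells, in order of increasing dimension. A cell of dimension zero costs at most $d-1$, and any small cell costs at most $d2^{r_0}$. By Lemma 3, a large cell costs at most $d$, and at most $d-1$ if it contains an unbalanced rectangle.

We claim that a cell $Q$ of positive dimension whose hull has no bad panel also costs at most $d$. Take $P$ and $M$ on $\bar Q$ from Lemma 1, with $P=1$ at one record of $X\cap\bar Q$. Let $D$ annihilate all earlier groups. Then $DP=0$ on $X\cap\bar Q$.

Every $\alpha\in\bar Q\setminus Q$ has a free coordinate $i$ with $\alpha_i\notin T_i$. The slice of $\bar Q$ that fixes this coordinate avoids $Q$ and meets $X$. All predictions in this slice, and hence all its odds, have derivative zero. So $DP(\alpha)=0$, and $DM$ vanishes on $\bar Q\setminus Q$. By additivity, $DM(\alpha)=\pm DM(\beta)$ along every edge of $Q$. Thus $DM$, and with it $D\sigma|_Q$, is determined linearly by one vector in $\mathbb R^d$. This proves the claim.

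At least $L-Z$ large cells contain an unbalanced rectangle. Adding the costs gives
$$dm^n-1\le(|X|-1)+(d-1)|X|+d(m^n-|X|)+(m^4+d2^{r_0})Z-(L-Z).$$
The first three terms on the right sum to $dm^n-1$. ∎

**Proof of Proposition 1.** Let $b_k$ be the number of bad panels of level $k$, and put
$$\rho=1-\frac1m,\qquad w_k=b_k\rho^k,\qquad W=\sum_kw_k.$$
By Lemma 1(a), it suffices to show that $W=0$.

*Low levels carry little weight.* A bad panel of level $k$ lies in $\binom{n-k-2}{N-2}$ subgrids of dimension $N$ with the same top. By Lemma 2, each of these contains a bad panel of level $k+a$ for some $1\le a\le N-2$. Conversely, a panel of level $k+a$ lies in at most $(k+a)^an^{N-2-a}$ subgrids of dimension $N$ whose top reveals $k$ signals. Each such subgrid has fewer than $N^2$ panels through its top. Therefore
$$b_k\binom{n-k-2}{N-2}\le N^2\sum_{a=1}^{N-2}(k+a)^an^{N-2-a}\,b_{k+a}.$$
For $n$ large and $k\le\sqrt n$, this gives $w_k\le Cn^{-1/2}\max_aw_{k+a}\le\frac12\max_aw_{k+a}$. Iterating,
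$$w_k\le2^{-\sqrt n/(2N)}\,W\qquad\text{for }k\le\sqrt n/2.\tag{3}$$

*A lower bound for $L$.* Choose $j$ uniformly at random, and then choose the pairs $T_i$ uniformly and independently. In each bad panel, mark one rectangle given by Lemma 1(b). With probability at least $1/(nm^3)$, the marked rectangle lies in a cell.

Conditional on this event, if the panel has level $k$, the cell has dimension $2+R$, where $R$ is binomial with parameters $k$ and $2/m$. Thus $\mathbb E\,2^{-R}=\rho^k$. A cell of dimension $2+R$ contains at most $n^22^R$ rectangles. Assigning weight $2^{-R}/n^2$ to each marked rectangle that lies in a cell, we obtain
$$\mathbb EL\ge\frac{W}{n^3m^3}.\tag{4}$$

*An upper bound for $Z$.* Fix a bad panel of level $k$ and a set $J$ of fewer than $r_0$ coordinates. At most one cell has a hull with free coordinates $J$ that contains the panel. Such a cell exists only if each signal $i\notin J$ revealed at the panel's top has its value outside $T_i$. Since $1-2/m\le\rho^2$, this has probability at most $\rho^{2(k-r_0)}$. Summing over panels and sets $J$,
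$$\mathbb EZ\le Cn^{r_0}\sum_kw_k\rho^k.\tag{5}$$

Combining Lemma 4 with (3), (4), and (5) gives
$$W\le Cn^{r_0+3}\left(n\,2^{-\sqrt n/(2N)}+\rho^{\sqrt n/2}\right)W.$$
The factor multiplying $W$ on the right tends to zero as $n$ grows. Hence $W=0$ for all $n\ge n_0(m)$. ∎

## 6. Independence and Few Signals

When $d\ge m^2$, part 1 of Theorem 1 is elementary and holds for every $n$. Generically, the $m^2$ predictions at the bottom of a panel are linearly independent, so both orders must give them the same weights. The difficulty lies in the range $m<d<m^2$. In that range, both the exceptional set and the lower bound on $n$ are needed.

**Example 1 (Conditional Independence).** Let $m<d<m^2$ and $n\ge2$. Suppose that under $\mu$ the pair $(x_1,x_2)$ is independent of the other signals given the state. Suppose also that the predictions at the children of each line are linearly independent. Since $d<m^2$, there is a nonzero $h:S^2\to\mathbb R$ with $\mathbb E_\mu[h(x_1,x_2)\mid k]=0$ for every state $k$. For small $\varepsilon>0$, let
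$$\mu'(k,x)=\mu(k,x)\bigl(1+\varepsilon h(x_1,x_2)\bigr).$$
The two theories give the same prediction whenever both or neither of signals 1 and 2 are revealed. Let $\sigma$ follow $\mu'$ at records that reveal 2 but not 1, and follow $\mu$ elsewhere.

Then $\mu$ explains $\sigma$ along orders in which 1 precedes 2, and $\mu'$ explains it along the others. The weights in (1) are unique, and the two theories give $(x_1,x_2)$ different distributions. So $\sigma$ is sound but not Bayesian.

For $n=2$ the independence requirement is vacuous, so the conclusion of part 1 fails. For $n\ge n_0$, letting $\varepsilon\to0$ shows that $q(\mu)=0$. By continuity, $q$ vanishes at every theory with conditionally independent signals. In this range, the power of the convex hull test therefore depends on correlation among the signals.

**Example 2 (Few Signals).** Let $d=m+1$ and $2\le n\le m$, and start from a generic Bayesian rule. Slightly move the prediction at one record with a single $*$, keeping it in the convex hull of the predictions at its children.

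Now restore (1) at records with $2,3,\dots,n$ unrevealed signals, in that order. Each prediction must lie in at most $m$ linear hyperplanes of $\mathbb R^{m+1}$. Their normals were linearly independent before the change, so small adjustments suffice. Among records that reveal every signal, the odds have changed on exactly one line. Some rectangle is therefore unbalanced. Hence $n_0>m$.

## 7. Conclusions

We have shown that the convex hull condition remains a foundation for Bayesian updating when signals can be revealed in any order. This requires more states than signal values, sufficiently many signals, and theories that avoid an algebraic null set in every order. The condition on the number of states is exact. The least number of signals that suffices, and an explicit description of the exceptional theories, remain open.

## Appendix

All base fields below are countable subfields of $\mathbb C$, and td denotes transcendence degree. A point of an irreducible variety defined over a field $\mathbb F$ is *generic over* $\mathbb F$ if its transcendence degree over $\mathbb F$ equals the dimension of the variety. Predictions are regarded as points of the affine hyperplane with coordinate sum one. Tuples are *independent over* $\mathbb F$ if their transcendence degrees over $\mathbb F$ add. Subadditivity of transcendence degree gives the following fact.

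**(T)** If several tuples are independent over a field, and the field is enlarged by transcendence degree at most $t$, then at most $t$ of the tuples lose transcendence degree.

### Proof of Lemma 2

Label the free coordinates $1,\dots,N$, let $\alpha_0$ be the top, and suppose that every bad panel of the subgrid contains $\alpha_0$. All rectangles among the bottom records $x\in S^N$ are then balanced. So the odds between these records are the ratios of a positive function $P$. Put $M(x)=P(x)\sigma[x]$ and extend $M$ additively.

Applying Lemma 1(a) to each slice $\{\alpha_i=s\}$, $s\in S$, shows that $\sigma[\alpha]$ is proportional to $M(\alpha)$ for every $\alpha\ne\alpha_0$. Since the subgrid contains a bad panel, $\sigma[\alpha_0]$ and $M(\alpha_0)$ must be linearly independent.

Let $M_{is}$ be the value of $M$ at child $s$ of $\alpha_0$ in direction $i$, and fix $s_0\in S$. Both $\sigma[\alpha_0]$ and $M(\alpha_0)$ lie in the span of $(M_{is})_{s\in S}$. Hence
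$$\det\bigl(\sigma[\alpha_0],\,M(\alpha_0),\,(M_{is})_{s\ne s_0}\bigr)=0,\qquad i=1,\dots,N.\tag{6}$$

Take an order that begins with the signals revealed at $\alpha_0$ and continues with $1,\dots,N$. Conditional on $\alpha_0$, its theory induces a generic theory on $K\times S^N$. By (2), the latter has the form $g(x_1)M(x)$.

The field $\mathbb F=\mathbb Q(g,\sigma[\alpha_0],M(\alpha_0))$ has transcendence degree at most $3d-1$. The entries of the vectors $M_{is}$ with $s\ne s_0$ are linearly independent linear forms in the $dm^N$ entries of $(M(x))_{x\in S^N}$. So (6) gives $N$ nontrivial equations over $\mathbb F$ in disjoint blocks of coordinates. It follows that
$$dm^N-1\le(3d-1)+(dm^N-N),$$
which contradicts $N=3d+1$. ∎

### Proof of Lemma 3

We will show that if $\dim\mathcal U(Q)\ge d$, then every change in $\mathcal U(Q)$ moves all the predictions on $Q$ toward or away from a common point. The speeds of these movements then determine the odds.

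**Notation.** Write $p_\alpha=\sigma[\alpha]$, a column vector. For an edge $e=\alpha\beta$ of $Q$, the predictions on the line containing $e$ span a hyperplane $H_e$. Any $m$ of them span it, since all weights are positive. Let $\nu_e$ be the row vector with first entry $1$ that annihilates $H_e$; this normalization is possible by genericity.

Let $u=D\sigma|_Q\in\mathcal U(Q)$. Applying $D$ and then $\nu_e$ to (1) gives
$$\nu_eu_\alpha=\pm\,o(\alpha,\beta)\,\nu_eu_\beta,\tag{7}$$
with a sign that depends only on $e$. The entries of $u_\alpha$ sum to zero, so $u_\alpha$ is a multiple of $p_\alpha$ only if it is zero.

A face of $Q$ is *plain* if coordinate $j$ is constant on it. An edge $e$ of a plain face joins two children of a line. Let $z_e$ be the tuple of predictions at the other $m-2$ children, which is empty if $m=2$.

For a set $B$ of signals and $i\in B$, take an order that reveals $B$ first, ending with $i$. Its theory is generic. So the predictions at all records that reveal exactly $B$, together with the weights on their lines in direction $i$, are jointly generic. This has two consequences.

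**(G1)** On a plain face, the $p_\alpha$ and $z_e$ are jointly generic. In particular, over $\mathbb Q(p_\beta)$, the hyperplanes $H_e$ of the face's edges at $\beta$ are independent generic hyperplanes through $p_\beta$.

**(G2)** Let $F,F'$ be adjacent parallel plain faces. For $\beta\in F'$, let $H_\beta$ and $\nu_\beta$ belong to the edge joining $\beta$ to $F$. Then the pairs $(p_\beta,H_\beta)$ are independent generic flags, where a *flag* is a point together with a hyperplane through it.

Put $c=2d^2$. We also use a standard fact, which follows by induction on the dimension of the cube.

**(H)** If every member of a nonempty set of vertices of an $r$-cube has at most $c$ neighbors outside the set, then the set has at least $2^{r-c}$ members.

Suppose each vertex of a plain face carries a tuple $\xi_\alpha$ of at most $c$ reals that includes $p_\alpha$. Call an edge $e=\alpha\beta$ *free over* $\mathbb F$ if:

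- $p_\alpha$ and $p_\beta$ are each generic over $\mathbb F$;
- $\xi_\alpha$ and $\xi_\beta$ are independent over $\mathbb F$;
- $z_e$ is generic over $\mathbb F(\xi_\alpha,\xi_\beta)$.

**Lemma 5.** *For every $\varepsilon>0$ there is $r(\varepsilon,m)$ with the following property. For any such tuples on a plain face of dimension $r\ge r(\varepsilon,m)$, there is an algebraically closed field $\mathbb F$ with $\operatorname{td}\mathbb F\le\varepsilon2^r$ over which all but a fraction $\varepsilon$ of the edges are free.*

**Proof.** Start with $\mathbb F=\mathbb Q$. As long as some $\xi_\alpha$ is dependent over $\mathbb F$ on each of at least $\sqrt r$ neighboring tuples, adjoin $\xi_\alpha$ to $\mathbb F$. Each step lowers $\sum_\beta\operatorname{td}(\xi_\beta/\mathbb F)$ by at least $\sqrt r$, and this sum starts at no more than $c2^r$. So the process stops with $\operatorname{td}\mathbb F\le c^22^r/\sqrt r$. Replace $\mathbb F$ by its algebraic closure.

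The second requirement now fails on at most a fraction $1/\sqrt r$ of the edges. By (T) and (G1), the first fails on at most a fraction $2c^2/\sqrt r$. The field generated by all the tuples has transcendence degree at most $c2^r$. So, again by (T), the third requirement fails on at most a fraction $2c/r$. ∎

In particular, at most $\varepsilon2^r$ vertices have no free edge.

Let $V_\alpha$ be the complex variety defined by all polynomial equations over $\mathbb F$ that $\xi_\alpha$ satisfies. It is irreducible because $\mathbb F$ is algebraically closed. On a free edge, $(\xi_\alpha,\xi_\beta)$ is generic in $V_\alpha\times V_\beta$ and $z_e$ is generic over it. This gives a substitution principle.

**(S)** On a free edge, consider a polynomial equation over $\mathbb Q$ that holds at $(\xi_\alpha,\xi_\beta,z_e)$ and is homogeneous in each vector of $z_e$. Then it holds on all of $V_\alpha\times V_\beta\times(\mathbb C^d)^{m-2}$.

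Fix $\varepsilon=2^{-c-2}$, and choose $r_1\ge r(\varepsilon,m)$ with $d^2\le\varepsilon2^{r_1}$. Put $\varepsilon'=1/(r_12^{r_1})$, and choose $r_0>\max\{r_1,r(\varepsilon',m)\}$. Let $Q$ have dimension at least $r_0$.

**Step 1.** *If $u\in\mathcal U(Q)$ vanishes on a plain face $F$ of dimension $r_1$, then $u=0$.*

It suffices to show that $u$ vanishes on every adjacent parallel face $F'$. Let $D$ be a derivation that produces $u$. For $\beta\in F'$, it annihilates the other $m$ predictions on the line joining $\beta$ to $F$. Hence $D\nu_\beta=0$. Differentiating $\nu_\beta p_\beta=0$ twice shows that $Dp_\beta$ and $D^2p_\beta$ lie in $H_\beta$.

Apply Lemma 5 to $F'$ with $\xi_\beta=(p_\beta,Dp_\beta,D^2p_\beta,\nu_\beta)$. By (T) and (G2), all but $2\varepsilon2^{r_1}$ vertices $\beta$ have both a free edge $e=\beta\gamma$ and a flag $(p_\beta,H_\beta)$ that is generic over $\mathbb F$. We claim that $u_\beta=0$ at each such vertex.

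Write $a=p_\beta$ and $b=p_\gamma$, use primes for $D$, and suppose $a'\ne0$. Over $\mathbb F(\xi_\beta)$, the hyperplane $H_e$ is generic among those through $a$. So $\nu_ea'\ne0$, and $b'\ne0$ by (7).

Put $[x,y,v]=\det(x,y,v,z_e)$, and let $w$ be the prediction at the parent of the line containing $e$. Then $[a,b,w]=0$, $Dw=0$, and $Dz_e=0$. Modulo the span of $z_e$, we have $w=\lambda_\beta a+\lambda_\gamma b$. Differentiating $[a,b,w]=0$ once and twice, and then substituting for $w$, gives
$$\lambda_\beta[a',b,a]+\lambda_\gamma[a,b',b]=0,$$
$$\lambda_\beta\bigl([a'',b,a]+2[a',b',a]\bigr)+\lambda_\gamma\bigl(2[a',b',b]+[a,b'',b]\bigr)=0.$$
Eliminating the weights,
$$[a',b,a]\bigl(2[a',b',b]+[a,b'',b]\bigr)=[a,b',b]\bigl([a'',b,a]+2[a',b',a]\bigr).\tag{8}$$

Choose a hyperplane $\tilde H$ through $b$ that is generic over $\mathbb F(\xi_\gamma)$ among such hyperplanes. Then $b'\notin\tilde H$. Next choose a point $\tilde a\in\tilde H$ with coordinate sum one, generic over everything chosen so far.

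Since $b$ is generic over $\mathbb F$, the flag $(\tilde a,\tilde H)$ is generic over $\mathbb F$. So some automorphism of $\mathbb C$ fixing $\mathbb F$ carries $(a,H_\beta)$ to $(\tilde a,\tilde H)$. It carries $\xi_\beta$ to a point $(\tilde a,\tilde a',\tilde a'',\tilde\nu)\in V_\beta$. Here $\tilde a',\tilde a''\in\tilde H$, and $\tilde a,\tilde a'$ are linearly independent.

Choose $m-2$ vectors $\tilde z$ that complete both $\{\tilde a,b\}$ and $\{\tilde a,\tilde a'\}$ to bases of $\tilde H$. By (S), equation (8) holds with $\tilde a,\tilde a',\tilde a'',\tilde z$ in place of $a,a',a'',z_e$. The brackets $[\tilde a',b,\tilde a]$ and $[\tilde a'',b,\tilde a]$ vanish, since all their columns lie in $\tilde H$. What remains is
$$0=2\,[\tilde a,b',b]\,[\tilde a',b',\tilde a].$$
Both factors are nonzero because $b'\notin\tilde H$. This contradiction proves the claim.

The support of $u$ in $F'$ therefore has fewer than $2^{r_1-c}$ vertices. By (G1), any $m$ of the hyperplanes $H_e$ at $\beta$ intersect only in the multiples of $p_\beta$. So, by (7), a vertex of the support has fewer than $m$ neighbors in $F'$ outside the support. By (H), the support in $F'$ is empty. This completes Step 1.

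If $\dim\mathcal U(Q)<d$, there is nothing to prove. Otherwise take $f=\min\{\dim\mathcal U(Q),d+1\}$ linearly independent elements of $\mathcal U(Q)$. Let $U_\alpha$ be the $d\times f$ matrix of their values at $\alpha$. From now on, Lemma 5 is applied with $\xi_\alpha=(p_\alpha,U_\alpha)$. Write $x\parallel y$ when two vectors are linearly dependent.

**Step 2.** *Let $e=\alpha\beta$ be free over $\mathbb F$, with $U_\alpha\ne0$. Then $U_\beta\ne0$, and there is a nonzero $d\times f$ matrix $Y$ over $\mathbb F$ such that*
$$\nu U\parallel\nu Y\quad\text{whenever }(a,U)\in V_\alpha\cup V_\beta\text{ and }\nu a=0.\tag{9}$$
*The rational map $\nu\mapsto[\nu Y]\in\mathbb P^{f-1}$ is determined by either of $V_\alpha,V_\beta$ alone.*

As in Step 1, $\nu_eU_\alpha\ne0$, so $U_\beta\ne0$. Take $(a,U)\in V_\alpha$ and $(b,U')\in V_\beta$ with $a\ne b$. Every row vector $\nu$ that annihilates $a$ and $b$ is a multiple of $\det(a,b,\cdot,z)$ for some $z$. So (7) and (S) give
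$$\nu U\parallel\nu U'\quad\text{whenever }\nu a=\nu b=0.\tag{10}$$

Let $I_\alpha$ be the set of triples $(a,U,[\nu])$ with $(a,U)\in V_\alpha$ and $\nu a=0$, and define $I_\beta$ likewise. Each is a projective bundle over an irreducible variety, and each dominates the variety of flags. On each, $\nu U$ is not identically zero.

For a general $[\nu]\in\mathbb P^m$, the fiber of $I_\beta$ over $[\nu]$ contains points with $\nu U'\ne0$ and with infinitely many different values of $b$. By (10), the rational map $[\nu U]$ on $I_\alpha$ is therefore constant on the general fiber over $\mathbb P^m$. In characteristic zero, it follows that this map factors as $R([\nu])$ for a rational map $R:\mathbb P^m\dashrightarrow\mathbb P^{f-1}$ defined over $\mathbb F$. By (10), $I_\beta$ gives the same map.

Write $R$ using forms of equal degree with no common factor. Their common zero set has codimension at least two, so a general line in $\mathbb P^m$ misses it. Such a line lies in $\{\nu a=0\}$ for a general $(a,U)\in V_\alpha$, and there $R$ is given by the linear forms $\nu U$. Hence the degree is at most one. Thus $R=[\nu Y]$, where $Y$ has rank one if $R$ is constant. Relation (9) holds on dense subsets of $I_\alpha$ and $I_\beta$, and so everywhere.

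**Step 3.** *We have $f=d$. Moreover, there are an invertible matrix $Y$ and a plain face $F$ of dimension $r_1$ such that every $\alpha\in F$ satisfies*
$$\nu U_\alpha=\theta_\alpha\,\nu Y\quad\text{whenever }\nu p_\alpha=0,\tag{11}$$
*for some scalar $\theta_\alpha\ne0$.*

Apply Lemma 5 with $\varepsilon'$ to a plain face of dimension $r_0-1$. A uniformly random subface of dimension $r_1$ has at most $1/2$ non-free edges in expectation. Choose one, $F$, all of whose edges are free.

By Step 1, $U_\alpha\ne0$ at some vertex of $F$. By Step 2 and connectedness, this holds at every vertex of $F$, and a single matrix $Y$ satisfies (9) for all of them.

Suppose $Yv=0$. By (9), $\nu Uv=0$ at a general point of $I_\alpha$, and hence on all of $I_\alpha$. So $U_\alpha v$ is a multiple of $p_\alpha$, and is therefore zero, for every $\alpha\in F$. Step 1, applied to the real and imaginary parts of $v$, gives $v=0$. Thus $Y$ is injective, so $f=d$ and $Y$ is invertible. In particular, $\dim\mathcal U(Q)=d$.

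By (9), every nonzero $\nu$ with $\nu p_\alpha=0$ is a left eigenvector of $U_\alpha Y^{-1}$. These vectors fill a subspace, so they share one eigenvalue $\theta_\alpha$. It is nonzero because $U_\alpha\ne0$.

**Step 4.** *Equation (11) holds at every vertex of $Q$, with the same $Y$ and with $\theta_\alpha\neq0$.*

Call a vertex *aligned* if (11) holds there for some scalar $\theta_\alpha$. Suppose every vertex of a plain $r_1$-face $F$ is aligned with $\theta_\alpha\ne0$, and let $F'$ be an adjacent parallel face. By (7), for each $\beta\in F'$ the vector $\nu_\beta U_\beta$ is a nonzero multiple of $\nu_\beta Y$.

Apply Lemma 5 to $F'$ with $\varepsilon$, obtaining a field $\mathbb F$. By (T) and (G2), all but $3\varepsilon2^{r_1}$ vertices $\beta$ have a free edge and a hyperplane $H_\beta$ that is generic over $\mathbb F(Y)$. At such a vertex, Step 2 gives a nonzero matrix $Y'$ over $\mathbb F$ with $\nu_\beta Y'\parallel\nu_\beta Y$. By genericity, $\nu Y'\parallel\nu Y$ for all $\nu$, so $Y'$ is a multiple of $Y$. As in Step 3, $\beta$ is aligned.

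Now suppose a vertex $\beta\in F'$ has more than $c$ aligned neighbors in $F'$. The matrices $U_\beta$ and $Y$ have $c$ entries in total. By (T) and (G1), one of the edges $e$ to these neighbors has a hyperplane $H_e$ that is generic over $\mathbb Q(p_\beta,U_\beta,Y)$ among those through $p_\beta$. By (7), $\nu_eU_\beta\parallel\nu_eY$. The same relation therefore holds for every $\nu$ with $\nu p_\beta=0$, and $\beta$ is aligned.

Thus fewer than $2^{r_1-c}$ vertices of $F'$ are not aligned, and each of them has at most $c$ aligned neighbors. By (H), there are none. Also $\theta_\beta\ne0$ on $F'$, since $\nu_\beta U_\beta\ne0$. Passing from face to face completes Step 4.

Finally, substitute (11) into (7). Since $\nu_eY\ne0$, we obtain $o(\alpha,\beta)=|\theta_\alpha|/|\theta_\beta|$ on every edge of $Q$. Hence every rectangle in $Q$ is balanced. ∎
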